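# The price of asymmetric level sets in black-box optimization and continuous-action tree search

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret bounds for Voronoi optimistic optimization and its tree search assume that the level sets near an optimum are balls, or that their asymmetry is summable over scales. We determine what any algorithm must pay when the level sets are balls around the optimum only up to a known factor $K>1$. In $\mathbb R^d$, up to factors polynomial in $d$ and $\log K$, a digit of accuracy costs $((K+K^{-1})/2)^d$ evaluations in the Euclidean norm. In every norm it costs between $((K-1)/2)^d$ and $((K+1)/2)^d$. In the maximum norm, for fixed $K$ other than an odd integer, the base is exactly $\lfloor (K+1)/2\rfloor$. We then consider deterministic planning in which every action-value function lies between two cones with slope ratio $K$. For a fixed horizon $H$ and accuracy tending to zero, the optimal cost is the $H$-th power of the optimization cost, up to polynomial factors per level. These lower bounds require the $d$-th power of the base to be at least 54.

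## Introduction

Kim, Lee, Lim, Kaelbling and Lozano-Pérez [4] introduced Voronoi optimistic optimization (VOO) and the planner VOOT for high-dimensional action spaces. Their Theorem 1 bounds the regret of VOO by a geometric sequence. It rests on assumptions about the Voronoi cells and on a symmetry assumption, A5: near a maximizer, a closer point is never worse. Their appendix relaxes A5 to nested level sets whose asymmetries have a finite sum. Their Theorem 2 gives a planning budget that is the product of the optimization budgets at the $H$ depths.

We ask how far A5 can be relaxed, and whether the product can be avoided, if the algorithm may be changed freely. We allow a distortion $K$ at every scale. The cost of a digit then lies between $\alpha^d$ and $\beta^d$, up to polynomial factors, with the following bases.

| Row | Norm | $\alpha$ | $\beta$ |
|---|---|---|---|
| 1 | any | $(K-1)/2$ | $(K+1)/2$ |
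| 2 | Euclidean | $(K+K^{-1})/2$ | $(K+K^{-1})/2$ |
| 3 | maximum, $K$ not an odd integer | $\lfloor (K+1)/2\rfloor$ | $\lfloor (K+1)/2\rfloor$ |

Table 1: Lower and upper bases. Row 3 approaches both ends of row 1 as $K$ approaches an odd integer from the two sides.

Theorem 1 proves these bounds, the lower one when $\alpha^d\ge54$ and the accuracy is fine enough. It follows that the Euclidean problem has polynomial cost exactly when $K-1=O(\sqrt{\log d/d})$. The maximum norm tolerates every fixed $K<3$, and no norm tolerates a fixed $K>3$.

Theorem 2 shows that, for action values between two cones, both the exponential factor and the factor $\log(1/\delta)$ for accuracy $\delta\to0$ are paid again at every depth. Proposition 1 shows that rules which track only the best point, as VOO does, need the larger base $K$ if ties keep the older point.

## Related work

Munos [10] obtains geometric regret for functions with matching upper and lower envelopes. His bounds depend on packing numbers, which here are at least $K^d$. Malherbe and Vayatis [8] also measure regularity by the inner and outer radii of level sets.

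The closest work concerns approximate distance oracles. Cabello and Giannopoulos [2] use the Euclidean version of our conical oracle and charge for path length. Their upper and lower bounds have the forms $(CK)^{d+1}$ and $(cK)^{d-1}$ with different constants, so they are exponentially far apart. Moran and Nesterova [9] count queries and obtain geometric convergence under multiplicative error by grid refinement, without determining the dependence on dimension. Kazemi et al. [3] search with comparisons that are reliable only for large distance ratios, and give bounds in terms of a doubling constant. To our knowledge, the exact bases and the planning lower bound are new.

Several ideas below are borrowed. Lim and Auer [6] search by comparing two well-separated groups of large mass; our Lemma 2 finds such groups with the optimal exponent. Singer and Vondrák [12] and Risteski and Li [11] use concentration of measure to hide an optimum behind an uninformative function. The counting in Proposition 1 follows Teytaud and Gelly [13]. Lim, Tomlin and Sunberg [7] extend the nested budgets of [4] to partially observable problems.

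## Theoretical analysis

### Optimal cost of black-box optimization

Fix a norm on $\mathbb R^d$ and a number $K>1$, both known to the algorithm. Write $B(a,r)$ for the open ball, and normalize volume so that $\operatorname{vol}B(a,r)=r^d$. Put $\Lambda=\log(2dK)$.

**Definition 1 (Approximate symmetry).** *A function $f:\mathbb R^d\to\mathbb R$ is **$K$-symmetric** about $x_\star$ if*
$$K\|x-x_\star\|<\|y-x_\star\|\quad\Longrightarrow\quad f(x)>f(y).$$
*It is **$K$-conical** about $x_\star$ if, for all $x$,*
$$\|x-x_\star\|\le f(x_\star)-f(x)\le K\|x-x_\star\|.$$

A conical function is symmetric, and its regret at $x$ equals $\|x-x_\star\|$ up to the factor $K$.

We assume $\|x_\star\|\le1$ and allow evaluations anywhere in $\mathbb R^d$. Let $N_{\rm sym}(\delta)$ be the least budget with which a randomized algorithm returns a point within $\delta$ of $x_\star$, with probability at least $2/3$, for every $K$-symmetric function. Define $N_{\rm con}(\delta)\le N_{\rm sym}(\delta)$ likewise for $K$-conical functions.

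We start with the upper bound. Its basic operation eliminates one of two distant balls.

**Lemma 1.** *Let $f$ be $K$-symmetric, and take $\beta$ from row 1 or row 2. If $\|a-b\|\ge2\beta r$, then two evaluations identify one of $B(a,r)$, $B(b,r)$ that does not contain $x_\star$.*

*Proof.* Let $E(x,y)=\{z:K\|x-z\|<\|y-z\|\}$. It suffices to find $x,y$ with $B(a,r)\subset E(x,y)$ and $B(b,r)\subset E(y,x)$. We then discard $B(a,r)$ if $f(x)\le f(y)$, and $B(b,r)$ otherwise.

In row 1 take $x=a$ and $y=b$. For $z\in B(a,r)$ we have $\|b-z\|>Kr>K\|a-z\|$, and symmetrically for $B(b,r)$.

In row 2 translate so that $b=-a$. Take $x=ta$ and $y=-ta$, where $t=(K^2-1)/(K^2+1)$. Expanding the squares gives
$$K^2\|z-ta\|^2<\|z+ta\|^2\iff\|z-a\|^2<(1-t^2)\|a\|^2 .$$
Since $1-t^2=\beta^{-2}$, we get $E(x,y)=B(a,\|a\|/\beta)\supset B(a,r)$. The other inclusion is symmetric. □

The next lemma supplies two balls that are both worth eliminating. Their radius depends on the measure, and we find it by growing a random ball.

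**Lemma 2.** *Let $\mu$ be a probability measure on $B(0,2)$, in any norm. Let $b\ge1$ and $0<r_0\le1$, and set*
$$k_0=\left\lceil\frac{\log(8d/r_0)}{\log(1+1/d)}\right\rceil,\qquad p=\frac1{2e^2k_0b^d}.$$
*Then at least one of the following holds:*

*(i) some ball of radius $r_0$ has mass at least $p$;*

*(ii) for some $r\ge r_0$, two balls of radius $r$ with centers at least $2br$ apart both have mass at least $p$.*

*Proof.* Suppose that both fail. Put $\varphi_r(a)=\mu(B(a,r))$ and $A_r=\{a:\varphi_r(a)\ge p\}$. For $r\ge r_0$ we have $A_r-A_r\subset B(0,2br)$. The Brunn–Minkowski inequality, in the form $\operatorname{vol}(A-A)\ge2^d\operatorname{vol}A$, gives
$$\operatorname{vol}A_r\le(br)^d.\tag{1}$$

Let $Z\sim\mu$, and let $U$ be independent and uniform on $B(0,1)$. Define
$$r_k=r_0(1+1/d)^k,\qquad a_k=Z+r_kU,\qquad Y_k=\varphi_{r_k}(a_k).$$
The point $a_k$ has density $\varphi_{r_k}/r_k^d$. Since (i) fails, $Y_0<p$.

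Since $r_{k_0}\ge8d$, the ball $B(a_{k_0},r_{k_0})$ contains $B(0,2)$ whenever $\|U\|<1-1/(2d)$. This event has probability at least $1/2$, and on it $Y_{k_0}=1$. Hence
$$\frac12\le\sum_{k=0}^{k_0-1}\mathbb P(Y_k<p\le Y_{k+1}).\tag{2}$$

Fix $k$ and put $s=r_k(1+2/d)$. Then $B(a_{k+1},r_{k+1})\subset B(a_k,s)$. On the $k$-th event in (2), therefore, $a_k$ lies in $A_s$, at a point where its density is less than $p/r_k^d$. By (1), the event has probability at most
$$p\,b^d(1+2/d)^d<e^2p\,b^d=\frac1{2k_0}.$$
This contradicts (2). □

**Lemma 3.** *Let $f$ be $K$-symmetric with $\|x_\star\|\le1$. A deterministic algorithm that only compares values finds a point within $1/2$ of $x_\star$. It uses $O(d^2\Lambda^2\beta^d)$ evaluations in rows 1 and 2, and $O_K(d\beta^d)$ in row 3.*

*Proof.* Consider rows 1 and 2. Put $r_0=1/(12\beta)$, $\eta=r_0/d$ and $b=\beta(1+1/d)$, and take $p$ from Lemma 2. We keep a set $S$, initially $B(0,2)$, and a list $\mathcal L$, initially empty. The invariant is
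$$B(x_\star,\eta)\subset S\quad\text{or}\quad x_\star\in B(a,2r_0)\text{ for some }a\in\mathcal L .$$
While $\operatorname{vol}S\ge\eta^d$, apply Lemma 2 to the uniform distribution on $S$.

- In case (i), delete the ball from $S$ and add its center $a$ to $\mathcal L$. If the ball meets $B(x_\star,\eta)$, then $x_\star\in B(a,2r_0)$.
- In case (ii), the centers are at least $2br\ge2\beta(r+\eta)$ apart. Lemma 1 identifies one of them, $a$, with $x_\star\notin B(a,r+\eta)$. Delete $B(a,r)$, which misses $B(x_\star,\eta)$.

Both steps preserve the invariant and remove at least a fraction $p$ of $S$. The number of rounds is therefore at most
$$T=1+p^{-1}d\log(2/\eta)=O(d^2\Lambda^2\beta^d).$$

At the end $\operatorname{vol}S<\eta^d$, so the second alternative of the invariant holds. While two points of $\mathcal L$ are at least $4\beta r_0$ apart, apply Lemma 1 with radius $2r_0$ and remove the eliminated center. This takes at most $T$ tests and preserves the second alternative. Every surviving point is within $(4\beta+2)r_0\le1/2$ of $x_\star$.

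In row 3 put $m=\beta$ and $\kappa=(2m+1-K)/(4m)$, so that $0<\kappa\le1/(2m)$. Fix a coordinate $i$, and divide $[-1,1]^{d-1}$ into $m^{d-1}$ equal cubes. For each sign, evaluate the points whose $i$-th coordinate is $\pm(1-\kappa+1/m)$ and whose other coordinates form the center of one of these cubes.

Suppose that $(x_\star)_i\ge1-\kappa$. Then some positive point is within $1/m$ of $x_\star$, while every negative point is at distance at least $2-2\kappa+1/m>K/m$. So the best positive value exceeds the best negative value. By symmetry, comparing these two values excludes a slab of thickness $\kappa$ at one end of coordinate $i$.

Doing this for every $i$ confines $x_\star$ to a cube of side $2-\kappa$, using $2dm^{d-1}$ evaluations. Rescale and repeat $O(1/\kappa)$ times. □

For the lower bound, we look for a single function $g$ that is an admissible answer for almost every position $z$ of the optimum. Define its slack by
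$$\sigma(x,z)=\min\{\,g(x)-\|x-z\|,\ \|x-z\|-g(x)/K\,\}.$$

**Lemma 4.** *Fix a row with $\alpha^d\ge54$. There are a continuous $g>0$, a probability measure $\nu$ on the closed unit ball, and numbers $0<\tau\le1/4$ and $R<\infty$ such that:*

*(i) $\nu\{z:\sigma(x,z)<\tau\}\le6\alpha^{-d}$ for every $x$;*

*(ii) $\sigma(x,z)\ge\tau$ whenever $\|x\|>R$ and $\|z\|\le1$.*

*In rows 1 and 2, $\tau=1/(4dK)$. In row 3, $\tau$ depends only on $K$.*

*Proof.* In rows 1 and 3 take $g(x)=1+\tau+\|x\|$. For $\|z\|\le1$, the first term of $\sigma$ is at least $\tau$. If the second is less than $\tau$, then $\|x\|\le1+\|x-z\|$ gives
$$\|x-z\|<r:=\frac{2+(K+1)\tau}{K-1}.$$
This proves (ii) with $R=1+r$.

In row 1 let $\nu$ be uniform on the ball. Then (i) follows from $r\le(1+1/(4d))/\alpha$.

In row 3 put $m=\alpha\ge2$. Let $\nu$ be uniform on the $m^d$ points of the grid in $[-1,1]^d$ with spacing $2/(m-1)$. Since $K>2m-1$, a small $\tau=\tau(K)$ gives $r\le1/(m-1)$. Then $B(x,r)$ contains at most one grid point, which proves (i).

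In row 2 let $\nu$ be uniform on the ball. Put $K_1=K/(1+1/d)$, which exceeds 1 because $K^d\ge\alpha^d>e$. Define
$$t=\frac{K_1^2-1}{K_1^2+1},\qquad v(x)=\sqrt{1+\|x\|^2},\qquad g(x)=(\sqrt{1+t}+\tau)\,v(x).$$
Suppose first that
$$\sqrt{1-t}\;v(x)\le\|x-z\|\le\sqrt{1+t}\;v(x).\tag{3}$$
Then the first term of $\sigma$ is at least $\tau$. Since $\sqrt{1+t}=K_1\sqrt{1-t}$ and $\sqrt{1-t}\ge1/K$, the second is at least
$$\left(\frac{\sqrt{1-t}}{d+1}-\frac\tau K\right)v(x)\ge\tau .$$

Now suppose that (3) fails and $\|z\|\le1$. For every real $s$,
$$\|z-sx\|^2=(1-s)\|z\|^2+s\|x-z\|^2-s(1-s)\|x\|^2 .$$
Take $s=t$ if the left inequality of (3) fails, and $s=-t$ if the right one does. In both cases $\|z-sx\|^2<1-t^2$. So $z$ lies in one of two balls, centered at $\pm tx$, of radius
$$\sqrt{1-t^2}=\frac2{K_1+K_1^{-1}}\le\frac{1+1/d}\alpha .$$
Their total volume is at most $2e\alpha^{-d}$, which proves (i). Both miss the unit ball when $\|x\|>2/t$, which proves (ii). □

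We account for information through *checks*. Consider countably many independent variables with law $\nu$. A check names one variable $z$ and a point $y$, chosen using earlier answers and independent coins. It *passes* if $\sigma(y,z)\ge\tau$. Otherwise it *fails*, and $z$ is disclosed. Put
$$M=\lfloor\alpha^d/54\rfloor\ge\alpha^d/108 .$$
Call $z$ *cheap* if one of the first $M$ distinct points checked against it fails.

**Lemma 5.** *Conditional on the history just before its first check, a variable is cheap with probability at most $1/8$.*

*Proof.* Given any history, the undisclosed variables are independent, and each has law $\nu$ conditioned on its own passes. Put $q=6\alpha^{-d}$, so that $Mq\le1/9$. After fewer than $M$ distinct passes, the conditioning event has measure at least $8/9$. A new point therefore fails with probability at most $9q/8$, and a repeated point passes again. Summing over $M$ points gives the claim. □

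We now nest the construction of Lemma 4 over $J$ scales. Put $\rho=\tau/4$, draw $z_1,\dots,z_J$ independently from $\nu$, and define
$$o_0=0,\qquad o_j=o_{j-1}+\rho^jz_j,\qquad x_\star=o_J .$$
Then $\|x_\star-o_j\|\le2\rho^{j+1}=\tau\rho^j/2$, and in particular $\|x_\star\|\le1$. For a point $x$, set
$$x^{(j)}=(x-o_{j-1})/\rho^j,\qquad g_j(x)=\rho^jg(x^{(j)}),\qquad\sigma_j(x)=\sigma(x^{(j)},z_j).$$
Since $\|x-o_j\|=\rho^j\|x^{(j)}-z_j\|$, we have
$$\min\{g_j(x)-\|x-x_\star\|,\ \|x-x_\star\|-g_j(x)/K\}\ge(\sigma_j(x)-\tau/2)\rho^j.\tag{4}$$
We say that $x$ *passes level $j$* if $\sigma_j(x)\ge\tau$. By (4), every point within $2\rho^{J+1}$ of $x_\star$ fails all levels.

**Theorem 1.** *Fix a row of Table 1. For $\delta\le1/2$,*
$$N_{\rm sym}(\delta)\le Cd^2\Lambda^2\beta^d\log(1/\delta),$$
*and a deterministic comparison algorithm attains this bound. If $\alpha^d\ge54$ and $\delta\le\delta_0$, then*
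$$N_{\rm con}(\delta)\ge c\,\Lambda^{-1}\alpha^d\log(1/\delta),$$
*even for continuous functions. In rows 1 and 2, the constants $c,C>0$ are absolute and $\delta_0=(16dK)^{-4}$. In row 3, all three depend only on $K$.*

*Proof.* For the upper bound, apply Lemma 3 a total of $\lceil\log_2(1/\delta)\rceil$ times, recentering and rescaling each time.

For the lower bound take $\delta_0=\rho^4$ and
$$J=\left\lfloor\frac{\log(1/\delta)}{\log(1/\rho)}\right\rfloor-1\ \ge\ \frac{\log(1/\delta)}{2\log(1/\rho)},\tag{5}$$
so that $\delta\le\rho^{J+1}$. Let $\theta_j(x)$ be $2\sigma_j(x)/\tau-1$ clipped to $[0,1]$. Define
$$G_{J+1}(x)=\|x-x_\star\|,\qquad G_j=\theta_jg_j+(1-\theta_j)G_{j+1},\qquad f=-G_1 .$$
This function is continuous. Wherever $\theta_j>0$, (4) places $g_j(x)$ between $\|x-x_\star\|$ and $K\|x-x_\star\|$. Hence $f$ is $K$-conical.

To evaluate $f(x)$, check $x^{(j)}$ against $z_j$ for $j=1,2,\dots,J$, stopping at the first pass. At that level $\theta_j=1$, and all earlier variables have been disclosed. If no level passes, all variables have been disclosed. In either case the answers determine $f(x)$, and the evaluation contributes at most one pass.

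Check the algorithm's output in the same way. If the output is within $\delta$ of $x_\star$, it fails every level and contributes no pass.

By Lemma 5 and Markov's inequality, the probability that at least $J/2$ variables are cheap is at most $1/4$. So with positive probability the algorithm succeeds and more than $J/2$ variables are not cheap. Each of these had at least $M$ passes before its first failure. The budget is therefore at least $MJ/2$, and (5) completes the proof. □

Call $\limsup_{\delta\to0}N(\delta)/\log(1/\delta)$ the *cost per digit*, for either class of functions.

**Corollary 1.** *Let $d\to\infty$. In the Euclidean norm, with $K=K(d)$, the cost per digit is polynomial in $d$ if and only if $K-1=O(\sqrt{\log d/d})$. For fixed $K<3$, it is $O_K(d)$ in the maximum norm. For fixed $K>3$, it is exponential in $d$ in every norm.*

*Proof.* In row 2, $\alpha=\beta=\cosh(\log K)$. Since $\alpha\ge K/2$, polynomial cost forces $K$ to be bounded. For bounded $K$, Theorem 1 makes polynomial cost equivalent to $d\log\cosh(\log K)=O(\log d)$, which is the stated condition. The second claim is Lemma 3 with $m=1$. The third is row 1 with $\alpha>1$. □

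Call an algorithm a *best-point rule* if, after each evaluation, it learns only whether the new value strictly exceeds all earlier ones. VOO is such a rule for every metric, exploration probability and method of sampling the best cell, provided that ties keep the older point.

**Proposition 1.** *Let $K^d>2$, in any norm. Suppose that a best-point rule evaluates only in a fixed bounded set, and that with $n(\delta)$ evaluations it locates the optimum of every $K$-conical function within $\delta$ with probability at least $2/3$. Then*
$$\liminf_{\delta\to0}\frac{n(\delta)}{\log(1/\delta)}\ge\frac{K^d}{e\log K}.$$

*Proof.* Let $x_\star$ be uniform in the unit ball, and let $f(x)=-K^{\lceil\log_K\|x-x_\star\|\rceil}$, with $f(x_\star)=0$. This function is $K$-conical and nonincreasing in the distance to $x_\star$. Before an evaluated point comes within $\delta$ of $x_\star$, there are at most $I=\log_K(1/\delta)+O(1)$ improvements, where $I$ is an integer.

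Fix the coins, and regard the output as point $n+1$. The first point within $\delta$ of $x_\star$ is determined by a binary string of length at most $n$ with at most $I$ ones. Hence
$$\frac23\le\delta^d\sum_{i=1}^{I+1}\binom{n+1}{i}.$$
If $n<I$, the right side is at most $2^I\delta^d$, which tends to zero. Otherwise it is at most $\delta^d\big(e(n+1)/(I+1)\big)^{I+1}$. Take $(I+1)$-th roots and use $\delta^{-d/(I+1)}\to K^d$. □

For example, at $K=1+d^{-1/2}$ the optimal Euclidean cost per digit is $O(d^2\log^2d)$, whereas best-point rules need $e^{\Omega(\sqrt d)}$.

**Remark 1.** *The algorithm of Lemma 3 also stays in a bounded set. In rows 1 and 2, the two tested balls contain points $z,z'\in B(0,2)$ with $z\in E(x,y)$ and $z'\in E(y,x)$. Adding the defining inequalities gives $\|x-z\|+\|y-z'\|<8/(K-1)$. Replacing $K$ by $\max\{K,1+1/d\}$ changes the cost by a constant factor and keeps all evaluations within $O(d)$ times the current radius. Thus, given a sufficiently close starting point, symmetry is needed only near $x_\star$.*

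### Optimal cost of search in trees

We consider undiscounted deterministic problems with horizon $H$ and actions in $\mathbb R^d$. A state is the sequence $s=(u_1,\dots,u_h)$ of actions taken so far. A simulation returns the total reward $F(u_1,\dots,u_H)$. In the hard instances all reward is paid at the last step, so observing intermediate rewards would not help.

Let $V_\star(s)$ be the supremum of $F$ over the completions of $s$, and let $Q(s,u)=V_\star((s,u))$. The problem is *$K$-conical* if, at every nonterminal state, $Q(s,\cdot)$ is $K$-conical about some $u_\star(s)$ of norm at most 1.

Let $N_H(\delta)$ be the least number of simulations with which a randomized planner finds the optimal first action within $\delta$, with probability at least $2/3$, on every such problem. Finding a first action of regret at most $\delta$ is at least as hard.

A sum of $H$ hard functions does not give a product lower bound, because one exact return can reveal every summand. We therefore omit a small loss from the sum whenever a later action incurs a much larger one. A planner then learns an action's value accurately only by planning accurately below it.

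Assume $\alpha^d\ge54$, and take $J$ from (5). Round each action $u$ to a point $[u]$ of a countable grid, with $\|u-[u]\|\le\rho^{J+1}$. A *node of depth $h$*, for $1\le h\le H$, is a sequence of $h-1$ rounded actions. Give each node its own independent $z_1,\dots,z_J$, and hence its own $x_\star$ and $g_j$.

For an action sequence, use the data of the node $([u_1],\dots,[u_{h-1}])$ to define the following.

- $D_h=\|u_h-x_\star\|$.
- $\ell_h$ is the first level that $[u_h]$ passes, or $J+1$ if there is none.
- $L_h=g_{\ell_h}([u_h])$ if $\ell_h\le J$, and $L_h=D_h$ otherwise.

Choose an integer $w\ge1$, independent of $\delta$, with $HK(R+3)\rho^w\le\rho$. Define
$$\Phi(u_1,\dots,u_h)=-\sum_{k=1}^hL_k\,\mathbf 1\{\ell_k\le\ell_i+w\text{ for all }k<i\le h\}.\tag{6}$$

**Lemma 6.** *The problem with $F=\Phi(u_1,\dots,u_H)$ is $K$-conical. Its value function is $\Phi$, and the optimal action at each state is the point $x_\star$ of the corresponding node.*

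*Proof.* If $\ell_h\le J$, then (4) and the bound on the rounding error give
$$D_h+\rho^{\ell_h+1}\le L_h\le KD_h.\tag{7}$$
If $\ell_k\ge2$, then $[u_k]$ fails level $\ell_k-1$. By Lemma 4(ii), it is within $R\rho^{\ell_k-1}$ of $o_{\ell_k-2}$. Hence
$$L_k\le KD_k\le K(R+3)\rho^{\ell_k-1}.\tag{8}$$

Appending $u_h$ adds $L_h$ to the sum in (6), and removes only terms with $\ell_k>\ell_h+w$. If $\ell_h=J+1$, nothing is removed and $L_h=D_h$. Otherwise, by (8) and the choice of $w$, the removed terms total at most $\rho^{\ell_h+1}$, and (7) applies. In both cases
$$D_h\le\Phi(u_1,\dots,u_{h-1})-\Phi(u_1,\dots,u_h)\le KD_h .$$
The difference is nonnegative and vanishes at $u_h=x_\star$. Backward induction gives $V_\star=\Phi$, and the display is then the conical condition. □

**Theorem 2.** *Fix a row of Table 1, and fix $d$, $K$ and $H$. Then*
$$\limsup_{\delta\to0}\frac{N_H(\delta)}{\log^H(1/\delta)}\le\left(Cd^2\Lambda^2\beta^d\right)^H .$$
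*If $\alpha^d\ge54$, then also*
$$\liminf_{\delta\to0}\frac{N_H(\delta)}{\log^H(1/\delta)}\ge\left(\frac{c\,\alpha^d}{H\Lambda}\right)^H .$$
*The constants are absolute in rows 1 and 2, and depend only on $K$ in row 3.*

*Proof.* **Upper bound.** Choose $\xi\in(0,1/2]$ and put $K'=(K+\xi)/(1-\xi)$. In rows 1 and 2, take $\xi$ so small that $K'\le K(1+1/d)$. In row 3, take $\xi=\xi(K)$ so small that $K'$ has the same base as $K$. The bound of Theorem 1 for $K'$ is then within a constant factor of the bound for $K$.

Put $\zeta_0=\delta$, $\varepsilon_h=\zeta_h/(2K)$ and $\zeta_{h+1}=\xi\varepsilon_h$. We recursively estimate $V_\star(s)$ within $\zeta_h$ at states of length $h$. At length $H$, one simulation suffices.

At a shorter state, the recursion supplies a deterministic function $\hat Q$ with $|\hat Q-Q(s,\cdot)|\le\zeta_{h+1}$. Run the algorithm of Theorem 1 on $\hat Q$, with parameter $K'$ and accuracy $\varepsilon_h$. Stop it if it exhausts its budget or cannot continue. Evaluate its output as well, if there is one.

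Let $\tilde Q$ equal $Q(s,\cdot)$ within distance $\varepsilon_h$ of $u_\star(s)$, and $\hat Q$ elsewhere. Then
$$(1-\xi)\|u-u_\star(s)\|\le V_\star(s)-\tilde Q(u)\le(K+\xi)\|u-u_\star(s)\|,$$
so $\tilde Q$ is $K'$-symmetric. The runs on $\hat Q$ and $\tilde Q$ agree until a point within $\varepsilon_h$ of $u_\star(s)$ is evaluated. The run on $\tilde Q$ reaches such a point, so the actual run does too.

Consequently, the largest observed value of $\hat Q$ is within $K\varepsilon_h+\zeta_{h+1}\le\zeta_h$ of $V_\star(s)$. The action attaining it has regret at most $K\varepsilon_h+2\zeta_{h+1}\le\zeta_h$, and is therefore within $\zeta_h$ of $u_\star(s)$. The budgets multiply over the depths, and $\log(1/\varepsilon_h)=\log(1/\delta)+O(1)$. This proves the upper bound.

**Lower bound.** We use the random problem of Lemma 6. First we show how checks answer a simulation. Process the depths in the order $h=H,\dots,1$, with caps
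$$b_H=\infty,\qquad b_h=w+\min_{i>h}\ell_i .$$
At depth $h$, check $[u_h]$ at levels $1,\dots,\min\{b_h,J\}$ of its node, stopping at the first pass. The answers decide whether $\ell_h\le b_h$. If so, they determine $\ell_h$ and $L_h$. If not, the term $L_h$ is absent from $F$, and $\ell_h$ does not affect the remaining caps. So the checks determine $F$.

This procedure has the following property.

(P) If a simulation makes a check at level $j$ at depth $h<H$, then its node of depth $h+1$ has had a failure at every level below $j-w$.

Indeed, $j\le b_h$ implies both $\ell_{h+1}\ge j-w$ and $b_{h+1}\ge j$.

After the last simulation, check the rounded output at the root, without a cap. If the planner succeeds, this point is within $2\rho^{J+1}$ of the root's optimum. It then fails every level and contributes no pass.

Put $W=\lfloor(J/H-w)/2\rfloor$, which is positive for small $\delta$. Give depth $h$ the window of $2W$ levels
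$$I_h=\{j:\ (H-h)(2W+w)<j\le(H-h)(2W+w)+2W\}.$$
Call a node *complete* if every level in its window has had a failure. Call it *lucky* if at least $W$ variables in its window are cheap.

At any node, the first check at level $j+1$ comes after a failure at level $j$, when the cheapness of $z_j$ is already settled. We can therefore apply Lemma 5 successively. Conditional on the history before a node's first check, the node becomes lucky with probability at most
$$\binom{2W}W8^{-W}\le2^{-W}.$$

Suppose that the budget is $n<(MW)^H$. At most $nH+1$ nodes are checked, and $(nH+1)2^{-W}\to0$ as $\delta\to0$. So for small $\delta$ there is a successful run with no lucky node. In this run the root is complete, and every pass comes from a simulation.

A complete node that is not lucky has at least $W$ levels in its window with at least $M$ distinct passing points each. Checking stops at the first pass, so a rounded action contributes passes to only one level of a node. The node therefore has at least $MW$ distinct rounded actions that pass in its window.

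If its depth is $h<H$, each of these actions leads to a complete child. This follows from (P), because $j-w>\max I_{h+1}$ for every $j\in I_h$. If $h=H$, each of them belongs to a different simulation. By induction on depth, $n\ge(MW)^H$, a contradiction.

Hence $N_H(\delta)\ge(MW)^H$ for all small $\delta$. Finally,
$$M\ge\frac{\alpha^d}{108},\qquad W=(1+o(1))\frac{\log(1/\delta)}{2H\log(1/\rho)},$$
which gives the lower bound. □

**Remark 2.** *In the Euclidean norm, any fixed $K>1$ forces $e^{\Omega(dH)}\log^H(1/\delta)$ simulations, for fixed $H$, large $d$ and small enough $\delta$. Under the conical condition, no planner can therefore avoid a budget of the product form in [4, Theorem 2]. The hard planning instances have discontinuous rewards, as do the robotics domains of [4].*

**Remark 3.** *We count evaluations and simulations, and do not claim that the algorithm for rows 1 and 2 is computationally efficient. We have not determined the exact polynomial factors, or the maximum-norm base at odd integers $K$.*
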